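# Bayesian/frequentist duality without Neyman orthogonality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian bootstrap posterior that holds an estimated nuisance parameter fixed has correct asymptotic coverage when the score is Neyman orthogonal. We ask which other scores have this property. The score may depend in any smooth way on the distribution of the covariates and treatment. Under two non-degeneracy conditions, we find all scores for which the posterior and sampling variances agree throughout a non-parametric model. They are the scores weighted by the square of an empirical likelihood weight. Neyman orthogonality is the case with no moment constraints, and the inverse squared propensity score gives a non-orthogonal example. The same theorem is a converse to the estimated propensity score paradox: the classical variance reduction formula holds at every distribution only for empirical likelihood weights. The proof rests on a rigidity property of the Fisher inner product. We also classify the scores for which cutting feedback with independent nuisance draws is exact. For regression nuisances with unrestricted responses, we show that orthogonality is necessary wherever the score is not affine in the responses.

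## 1 Introduction

Let a real parameter $\theta_0$ be identified by a moment restriction $E_P\{m(O;\theta_0,h_0)\}=0$, where $h_0$ is a nuisance parameter. A two-step Bayesian analysis computes an estimate $\hat h$ once. It then draws $\hat\theta_{n,BB}$ by solving

$$
\sum_{i=1}^n \omega_{in}\,m(O_i;\theta,\hat h)=0,\qquad (\omega_{1n},\ldots,\omega_{nn})\sim\mathrm{Dir}(1,\ldots,1).
$$

Equal weights give the frequentist estimator $\hat\theta_n$. Sabbagh and Stephens (2026) prove a Bayesian/frequentist duality for this procedure. If $m$ is Neyman orthogonal and $\hat h$ converges fast enough, the posterior law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ and the sampling law of $\sqrt n(\hat\theta_n-\theta_0)$ have the same Normal limit. They also show that the posterior keeps its limit without orthogonality, and note that coverage may then be wrong. We ask whether it must be wrong at some distribution.

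Orthogonality is the usual justification for ignoring a first step, in frequentist work (Newey, 1994; Chernozhukov et al., 2018) and in Bayesian work (Yiu et al., 2025; Javurek et al., 2026). It makes the score proportional to the influence function of the target; see Chen et al. (2026) for this relation. Coverage requires less, because only the two variances have to agree.

The closest earlier work concerns the estimated propensity score paradox. Pierce (1982) showed that efficient estimation of a nuisance parameter can subtract a term from the variance of a statistic. Robins et al. (1992), Hirano et al. (2003), Henmi and Eguchi (2004) and Lok (2021) developed this for propensity scores and estimating equations. Hitomi et al. (2008) gave a necessary and sufficient condition for the reduction to occur in a given problem, and Pompe et al. (2021) compared posterior and sampling variances when feedback is cut. These results take a score and a distribution as given and compare two variances. We require the comparison to hold throughout a model and solve for the score. To our knowledge this problem has not been studied.

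The solution is expressed through empirical likelihood weights (Qin and Lawless, 1994; Hellerstein and Imbens, 1999; Owen, 2001). Pierce's formula holds at every distribution exactly when the score carries such a weight. The duality holds at every distribution exactly when it carries the square of such a weight. That these weights reduce variance is well known, as is their link with estimated propensity scores (Hirano et al., 2003). The main contribution is the proof that there are no other solutions, whatever working model or fitting method is used in the first step.

## 2 Posterior and Sampling Variances

### 2.1 Notation

Write $O=(W,Y)$, where $Y$ is the outcome and $W$ contains the variables used in the first step. In causal inference $W=(X,Z)$ consists of covariates and a treatment.

Fix a probability measure $\nu$ for $W$. Let $L^\infty=L^\infty(\nu)$, and let $\mathcal N$ be the Banach space of bounded functions modulo constants. The nuisance space $\mathcal H$ is a non-empty open convex subset of $\mathcal N$, which may be arbitrarily small. Each $h\in\mathcal H$ specifies the density $p_h=e^h/\int e^h\,d\nu$ of $W$. We write $E_h$ for expectation under $p_h$, and $D_\xi$ for the derivative with respect to $h$ in the direction $\xi\in\mathcal N$. The Fisher inner product on $\mathcal N$ is

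$$
\langle a,b\rangle=\operatorname{cov}_h\{a(W),b(W)\},\qquad \|a\|^2=\langle a,a\rangle .
$$

It depends on $h$, although the notation does not show this.

Our results apply to each value of $\theta$ separately, so we fix $\theta$ and put $m_y(h)=m(\cdot,y;\theta,h)$. The model $\mathcal P$ consists of all laws $P$ under which $W$ has a density $p_h$ with $h\in\mathcal H$, the outcome takes finitely many values, and $E_P\{m(O;\theta,h)\}=0$. Allowing only finitely many outcome values makes the necessity results stronger. We write $\mu_P=E_P(m\mid W)$.

### 2.2 The plug-in posterior

Suppose that $M=E_P(\partial m/\partial\theta)\neq0$. The *first-step correction* is the centred function $\alpha_P$ of $W$ for which

$$
E_P(D_\xi m)=\langle\alpha_P,\xi\rangle\qquad(\xi\in\mathcal N). \tag{1}
$$

Neyman orthogonality at $P$ means that $\alpha_P=0$. Define

$$
\Sigma=M^{-2}E_P(m^2),\qquad \Sigma_F=M^{-2}E_P\{(m+\alpha_P)^2\}.
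$$

Under consistency and empirical process conditions, the posterior law of $\sqrt n(\hat\theta_{n,BB}-\hat\theta_n)$ tends to $N(0,\Sigma)$ whenever $\sqrt nE_P\{m(O;\theta,\hat h)\}$ is bounded in probability (Sabbagh and Stephens, 2026, section 5.1).

If $\hat\theta_n$ is regular and asymptotically linear, its influence function is $-M^{-1}(m+\alpha_P)$ (Newey, 1994). Indeed, along a submodel with score $S$ the nuisance moves in the direction $E(S\mid W)$. Differentiating the moment restriction then gives $M\dot\theta+E\{(m+\alpha_P)S\}=0$.

An equal-tailed credible interval of level $2\Phi(z)-1$ therefore has limiting coverage

$$
2\Phi\{z(\Sigma/\Sigma_F)^{1/2}\}-1. \tag{2}
$$

When $W$ takes finitely many values and $\hat h$ is given by the empirical frequencies, these limits follow from the delta method. In general they need conditions on $\hat h$. Our theorems concern $\Sigma$ and $\Sigma_F$ themselves, and we say that the *duality holds at $P$* if the two are equal.

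For a constant $r\neq0$, consider the equation

$$
E_P(\alpha_P^2)+r\,E_P(m\alpha_P)=0. \tag{3}
$$

For $r=2$ this is the duality. For $r=1$ it is Pierce's formula, $\Sigma_F=\Sigma-M^{-2}E_P(\alpha_P^2)$.

### 2.3 Nuisance parameters

Taking $h$ to be the whole distribution of $W$ lets us treat all first steps together. A non-parametric propensity score is a function of $h$. So are calibration weights, and so are the limiting coefficients of a working model, correctly specified or not. Each such function can be absorbed into $m$. The score may also contain a fixed working regression for the outcome. Section 5.2 considers outcome regressions fitted to the sample.

## 3 Classification of Scores

### 3.1 Motivation

Let $Z$ be binary, with $p_h(z\mid x)$ bounded away from zero, and take

$$
m=\frac{Y}{p_h(Z\mid X)^r}-\theta . \tag{4}
$$

Since $D_\xi\log p_h(Z\mid X)=\xi-E_h(\xi\mid X)$, equation (1) gives $\alpha_P=-r\{\mu_P-E(\mu_P\mid X)\}$. The score is a sum of three uncorrelated terms,

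$$
m=(m-\mu_P)+\{\mu_P-E(\mu_P\mid X)\}+E(\mu_P\mid X),
$$

and the first step multiplies the middle term by $1-r$. For $r=1$ it removes that term, which is the propensity score paradox. For $r=2$ it reverses the sign of the term and leaves the variance unchanged.

The duality can thus hold at every law without orthogonality. The example is a natural one. With $Y^2$ in place of $Y$, its target is the second moment of the Horvitz–Thompson summand for the average treatment effect. Two questions follow:

1. Can a first step preserve variances by rotating the score, rather than reflecting it?
2. Which reflections and projections can a first step produce?

### 3.2 Empirical likelihood weights

**Definition 1.** Let $\mathcal T$ be a closed linear subspace of $L^\infty$. A *multiplier* of $\mathcal T$ at $h$ is an element $t_h\in\mathcal T$ such that $1+t_h$ is bounded below by a positive constant and

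$$
E_h\left(\frac{t}{1+t_h}\right)=0\qquad(t\in\mathcal T). \tag{5}
$$

The function $(1+t_h)^{-1}$ is the *empirical likelihood weight*.

Taking $t=t_h$ in (5) shows that $q_h=p_h/(1+t_h)$ is a probability density. If $q$ is any density under which all elements of $\mathcal T$ have mean zero, then $E_h(q/q_h)=1$. By Jensen's inequality, $q_h$ is the unique maximizer of $E_h\log q$ among such densities. The multiplier is therefore unique, and it gives the population form of the usual empirical likelihood weight. The constraints need not be true under $p_h$.

Let $\Pi_h$ denote orthogonal projection in $L^2(p_h)$ onto the closure of $\{t/(1+t_h):t\in\mathcal T\}$.

**Definition 2.** A score is *weighted*, with weight $\gamma_h>0$, if

$$
m(w,y;\theta,h)=\gamma_h(w)\{g(w,y)+d_h(w)\},\qquad E_h(\gamma_hD_\xi d_h)=0\quad(h\in\mathcal H,\ \xi\in\mathcal N).
$$

Here $g$ does not depend on $h$, and the maps $h\mapsto\log\gamma_h$ and $h\mapsto d_h$ are continuously differentiable into $L^\infty$.

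The condition on $d_h$ says that this augmentation term contributes nothing to the first-step correction. For a weighted score,

$$
\langle\alpha_P,\xi\rangle=\langle\mu_P,D_\xi\log\gamma_h\rangle . \tag{6}
$$

This holds for any outcome law under which $m$ has mean zero and finite variance.

### 3.3 Problem formulation and assumptions

We seek all scores that satisfy (3) at every $P\in\mathcal P$. We do not assume that the score is weighted, or that it is linear in $\theta$ or $Y$.

**Assumption 1.** For each $y$, the map $h\mapsto m_y(h)$ is three times continuously differentiable from $\mathcal H$ to $L^\infty$. For each $h$ and $f\in L^\infty$, there is $a\in\mathcal N$ such that $E_h(fD_\xi m_y)=\langle a,\xi\rangle$ for all $\xi$.

The second part says that first-step corrections exist and are bounded.

**Assumption 2.** There are outcomes $y_0,y_1$ such that, for every $h\in\mathcal H$:

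- the difference $\Delta_h=m_{y_1}(h)-m_{y_0}(h)$ satisfies $1/\Delta_h\in L^\infty$;
- some law in $\mathcal P$ with nuisance $h$ gives $y_0$ and $y_1$ conditional probabilities, given $W$, that are bounded away from zero.

Thus the outcome matters at every value of $W$, and $\theta$ is not an extreme value of the target. Define the operator $K_h$ on $\mathcal N$ by $K_h\xi=D_\xi\log|\Delta_h|$.

**Assumption 3.** For each $h$, the operator $I+(2/r)K_h$ is injective on $\mathcal N$ if it is surjective.

Assumption 3 is automatic in each of the following cases.

1. The variable $W$ takes finitely many values.
2. The score depends on $h$ through a smooth finite-dimensional parameter. Then $K_h$ has finite rank, and the Fredholm alternative applies.
3. The treatment takes finitely many values, and the score at $x$ is a smooth function of the vector $p_h(\cdot\mid x)$. The operator then acts on each vector $\xi(x,\cdot)$ through a square matrix that fixes constants. Surjectivity makes almost all of these matrices invertible, which gives injectivity.

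The proof of Theorem 1 uses only the Banach algebra structure of $L^\infty$, together with exponentials, reciprocals and logarithms. It applies equally to a Hölder algebra on a compact support, with the assumptions read in that space. The conclusion therefore does not depend on admitting rough nuisance functions.

### 3.4 Main results

We proceed through four lemmas. The first three are proved in the Supplementary Material. Lemma 1 comes from varying the outcome law while the law of $W$ stays fixed.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Let $c_1$ and $c_2\ne0$ be constants such that $c_1E_P(\alpha_P^2)+c_2E_P(m\alpha_P)=0$ for all $P\in\mathcal P$. Then $m$ is weighted, with weight $|\Delta_h|$. Moreover, $K_h$ has an adjoint $K_h^*:\mathcal N\to\mathcal N$ for the Fisher inner product, and*

$$
c_1\|K_h^*f\|^2+c_2\langle f,K_h^*f\rangle=0\qquad(f\in\mathcal N).
$$

Under (3), this identity says that $I+(2/r)K_h^*$ preserves lengths. At a single $h$ any rotation is compatible with it. However, $K_h$ is a derivative, so its values at different $h$ must fit together. The next lemma shows that this excludes every rotation other than a reflection.

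**Lemma 2.** *Let $F:\mathcal H\to\mathcal N$ be three times continuously differentiable. Suppose that for each $h$ its derivative $U_h$ is bijective and*

$$
\operatorname{var}_h(U_h\xi)=\operatorname{var}_h(\xi)\qquad(\xi\in\mathcal N).
$$

*Then $U_h^2=I$ for every $h$.*

Both variances are taken at $h$. The hypothesis therefore differs from the definition of a Riemannian isometry, in which the left side would be evaluated at $F(h)$.

**Lemma 3.** *Under the conditions of Lemma 2, fix $h_*\in\mathcal H$ and let*

$$
\mathcal T=\{t\in L^\infty:E_{h_*}t=0,\ U_{h_*}t=-t\text{ in }\mathcal N\}.
$$

*Then $\mathcal T$ has a multiplier $t_h$ at every $h\in\mathcal H$, and*

$$
F(h)-F(h_*)=h-h_*-2\log(1+t_h)\quad\text{in }\mathcal N .
$$

**Lemma 4.** *If the multiplier of a closed subspace $\mathcal T$ is differentiable in $h$, then $D_\xi\log(1+t_h)=\Pi_h\xi$.*

*Proof.* Since $D_\xi t_h\in\mathcal T$, the function $D_\xi\log(1+t_h)$ lies in the range of $\Pi_h$. Differentiating (5) gives

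$$
\left\langle\frac{t}{1+t_h},\ \xi-D_\xi\log(1+t_h)\right\rangle=0\qquad(t\in\mathcal T).
$$

These two properties characterize the projection. ∎

**Theorem 1.** *Let $r\ne0$, and suppose that Assumptions 1–3 hold. The following are equivalent.*

*(i) Equation (3) holds at every $P\in\mathcal P$.*

*(ii) There is a closed subspace $\mathcal T\subset L^\infty$, with a multiplier at every $h\in\mathcal H$, such that $m$ is weighted with weight*

$$
\gamma_h(w)=C(h)\{1+t_h(w)\}^{-r}
$$

*for some positive constants $C(h)$.*

*In that case*

$$
\alpha_P=-r\,\Pi_h\mu_P,\qquad \Sigma-\Sigma_F=r(2-r)M^{-2}\|\Pi_h\mu_P\|^2. \tag{7}
$$

*Proof.* Assume (i). Put $F(h)=h+(2/r)\log|\Delta_h|$, so that $U_h=I+(2/r)K_h$. By Lemma 1,

$$
\|U_h^*f\|^2=\|f\|^2+\frac4{r^2}\left\{\|K_h^*f\|^2+r\langle f,K_h^*f\rangle\right\}=\|f\|^2 .
$$

Polarization gives $U_hU_h^*=I$ on $\mathcal N$. Thus $U_h$ is surjective, and by Assumption 3 it is bijective. Its inverse is $U_h^*$, so it too preserves variances. Lemmas 2 and 3 now give

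$$
|\Delta_h|=C(h)\,|\Delta_{h_*}|\,(1+t_h)^{-r}.
$$

By Lemma 1 the score is weighted with weight $|\Delta_h|$. Absorbing the fixed function $|\Delta_{h_*}|$ into $g$ and $d_h$ yields (ii).

Assume (ii). Because $E_h\{(1+t_h)^{-1}\}=1$, we have $1+t_h=\gamma_h^{-1/r}E_h(\gamma_h^{1/r})$. The multiplier is therefore differentiable. Equation (6) and Lemma 4 give $\alpha_P=-r\Pi_h\mu_P$. Hence

$$
E_P(\alpha_P^2)=r^2\|\Pi_h\mu_P\|^2,\qquad E_P(m\alpha_P)=-r\|\Pi_h\mu_P\|^2,
$$

which proves (i) and (7). ∎

With $r=2$, the theorem identifies all scores whose plug-in posterior is exact throughout the model. Such a score is orthogonal at $P$ precisely when $\Pi_h\mu_P=0$. By Assumption 2, $\mu_P$ can be perturbed in any bounded centred direction. The score is therefore orthogonal throughout the model only when $\mathcal T=\{0\}$.

With $r=1$, the theorem says that Pierce's formula, required at every law, characterizes empirical likelihood weighting. In both cases, Lemma 3 shows that the first-order effect of the first step at one law of $W$ determines the weights at all the others.

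## 4 Examples

### 4.1 Propensity score weights

Let $Z$ be binary, with propensity score $e=e_h(X)$ bounded away from zero and one. The space $\mathcal T=\{b(X)(2Z-1):b\text{ bounded}\}$ has a multiplier given by $1+t_h=2p_h(z\mid x)$. This recovers (4). There are essentially no other solutions based on the propensity score.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that the score depends on $h$ only as a smooth function of $e_h(x)$. If (3) holds throughout $\mathcal P$, there is a measurable set $S$ such that $m$ is weighted with weight*

$$
C(h)\,p_h(z\mid x)^{-r1_S(x)}.
$$

*Proof.* Assumption 3 holds, so Theorem 1 and Lemma 4 give $K_h=-r\Pi_h$ on $\mathcal N$. By the chain rule,

$$
K_h\xi=\psi\,E_h\{(Z-e)\xi\mid X\},\qquad \psi=\partial\log|\Delta_h|/\partial e .
$$

Hence $\Pi_h$ annihilates functions of $X$, and its range consists of functions $b(X)(Z-e)$. Taking conditional covariances with $Z$ shows that $\Pi_h$ multiplies each bounded function of this form by $-r^{-1}E_h\{\psi(Z-e)\mid X\}$.

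This factor is an indicator $1_S(X)$, since $\Pi_h$ is idempotent. It is continuous in $h$ for the supremum norm, so $S$ does not depend on $h$. It follows that $K_h$ is the derivative of $-r1_S(x)\log p_h(z\mid x)$, and integration gives the result. ∎

### 4.2 Calibration weights

Let $T(W)$ be a bounded vector with linearly independent components and mean zero at $h_*$. For $h$ near $h_*$, the implicit function theorem gives a smooth solution $\lambda_h$ of $E_h\{T/(1+\lambda_h^\top T)\}=0$. Consider the score

$$
m=Y(1+\lambda_h^\top T)^{-2}-\theta .
$$

It is weighted, with $d_h=-\theta(1+\lambda_h^\top T)^2$. The condition on $d_h$ follows from Lemma 4, because $\Pi_h\xi$ is centred. The posterior that freezes $\hat\lambda$ is therefore exact, whether or not the constraints $E(T)=0$ are true.

Exponential tilting behaves differently. For scalar $T$, let $\gamma_h=\exp(\lambda_hT)$, where now $E_h(\gamma_hT)=0$. Then

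$$
K_h\xi=-T\,\frac{\langle\gamma_hT,\xi\rangle}{E_h(\gamma_hT^2)} .
$$

Theorem 1 requires $K_h$ to be self-adjoint, and hence requires $Te^{\lambda_hT}$ to be affine in $T$. For $\lambda\ne0$, the function $x\mapsto xe^{\lambda x}$ has one inflection point, so its graph meets a line at most three times. If $T$ takes at least four values, no non-zero power of the tilting weight satisfies the duality, or Pierce's formula, at every law.

### 4.3 Coverage outside the class

The loss of coverage for other scores can be large. In the setting of section 4.1, let $\tau$ be a smooth positive function and let $\ell$ be a fixed bounded working regression. The score

$$
m=\tau(e)\,\frac{Z-e}{e(1-e)}\,\{Y-\ell(X)-\theta(Z-e)\} \tag{8}
$$

identifies the average treatment effect with weight $\tau(e)$ (Li et al., 2018). Influence functions for such targets are known (Hahn, 1998; Crump et al., 2006). For the effect on the treated, Reifeis and Hudgens (2022) showed that ignoring the first step can err in either direction. The worst case has a closed form.

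**Proposition 1.** *Fix the law of $W$, and suppose that $X$ has no atoms. Over all outcome laws under which (8) has mean zero and finite positive variance,*

$$
\sup\frac{\Sigma_F}{\Sigma}=1+\operatorname*{ess\,sup}\ e(1-e)\left\{\frac{\tau'(e)}{\tau(e)}\right\}^2 .
$$

*Proof.* The score is weighted, with $\gamma_h=\tau(e)/p_h(Z\mid X)$ and $d_h=(2Z-1)\theta e$. Write $\mu_P=f(X)+b(X)(Z-e)$. Equation (6) gives $\alpha_P=(f\tau'/\tau-b)(Z-e)$, so

$$
\begin{aligned}
E(m+\alpha_P)^2&=E(m-\mu_P)^2+E\left[f^2\{1+e(1-e)(\tau'/\tau)^2\}\right],\\
E(m^2)&=E(m-\mu_P)^2+E(f^2)+E\{b^2e(1-e)\}.
\end{aligned}
$$

The upper bound follows. To approach it, choose $Y$ so that $m=f(X)$, where $f$ is centred and supported where the essential supremum is nearly attained. ∎

The supremum is $1$ for the average treatment effect and $\operatorname{ess\,sup}1/e$ for the effect on the treated. For $\tau=e(1-e)$, the score (8) is that of Robinson (1988), and the supremum is $\operatorname{ess\,sup}\{e(1-e)\}^{-1}-3$.

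Sabbagh and Stephens (2026) simulate this last score with propensity scores ranging over $(0.2,0.7)$. They fit the outcome regression, which secures orthogonality. With a fixed working regression, the worst ratio for their design is $3.25$. By (2), the coverage of a 95% credible interval can then fall to about 72%.

## 5 Discussion

### 5.1 Cutting feedback with nuisance draws

One may propagate first-step uncertainty without feedback by refitting $h$ for each draw, using a second and independent set of Dirichlet weights. Under the linearization of section 2.2, the two sets of weights make independent contributions. The posterior variance becomes $M^{-2}\{E_P(m^2)+E_P(\alpha_P^2)\}$; see Pompe et al. (2021) for parametric modules. It equals $\Sigma_F$ exactly when $E_P(m\alpha_P)=0$. This condition has a different family of solutions.

**Theorem 2.** *Under Assumptions 1 and 2, $E_P(m\alpha_P)=0$ for all $P\in\mathcal P$ if and only if $m$ is weighted with weight*

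$$
\gamma_h=C(h)\exp(Jp_h),
$$

*where $J$ is a bounded linear operator on $L^\infty$, free of $h$, such that $\int u\,Ju\,d\nu=0$ for all $u$.*

The proof is in the Supplementary Material. Any bounded antisymmetric kernel defines such an operator. For continuous scalar $W$, the kernel $\operatorname{sign}(w-w')$ gives weights that are exponential in the population rank of $W$.

### 5.2 Fitted outcome regressions

If the score may depend arbitrarily on the full law of $O$, there is no rigidity. Take the nuisance to be $P$ itself. Then $\theta(P)-\theta+\psi_P(O)$ satisfies the duality for any centred $\psi_P$ that has the same variance as the influence function.

Scores used in practice evaluate their fitted regressions at the observed covariate. For these, orthogonality is nearly necessary. Let $O=(X,R)$, where $R\in\mathbb R^k$ may contain both the outcome and a continuous treatment. Let the score be $m\{X,R;\theta,\eta(X)\}$, with $\eta(x)=E(R\mid X=x)$.

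Fix $\theta$, $\eta$ and an atomless law for $X$, and put $u=R-\eta(X)$. Write $m(x,u)$ for the score and $\dot m(x,u)$ for its gradient in the nuisance argument, taken with $R$ held fixed. The first-step correction is $\alpha_P=E_P(\dot m\mid X)^\top u$ (Newey, 1994). Let $\mathcal P'$ be the set of laws under which $u$ takes finitely many values, $E(u\mid X)=0$ and $E(m)=0$.

**Assumption 4.** The functions $m$ and $\dot m$ are continuous in $u$, and are bounded and measurable in $x$ for each $u$. For each finite subset of $\mathbb R^k$, some law in $\mathcal P'$ gives all its points conditional probabilities bounded away from zero.

By mixing, the second part holds whenever $E(m)$ takes both signs over finitely supported, mean-zero residuals independent of $X$.

**Theorem 3.** *Suppose that Assumption 4 holds and that the duality holds throughout $\mathcal P'$. Then $E_P(\dot m\mid X=x)=\dot m(x,0)$ almost everywhere, for all $P\in\mathcal P'$. Moreover, $m(x,\cdot)$ is affine for almost every $x$ at which $\dot m(x,0)\ne0$.*

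*In particular, if $m(x,\cdot)$ is non-affine for almost every $x$, the duality throughout $\mathcal P'$ is equivalent to Neyman orthogonality throughout $\mathcal P'$.*

The proof is in the Supplementary Material. The affine exception does occur. For $\theta=E\{\eta(X)^2\}$, take $m=3\eta^2-2\eta R-\theta$. Then $m=\eta^2-\theta-2\eta u$ and $m+\alpha_P=\eta^2-\theta+2\eta u$, and these have the same variance.

### 5.3 Future work

Assumption 2 excludes one-arm missing data scores, which ignore the outcome on part of the sample space. Their classification remains open. We also do not know whether Assumption 3 can be removed for arbitrary infinite-dimensional first steps.

Finally, our results concern a scalar target. The joint posterior of $\theta$ and a mean $E\{f(W)\}$ has the correct covariance only if $\langle\alpha_P,f\rangle=0$. Requiring this for every $f$ forces orthogonality. Joint inference on a fixed finite set of targets lies between these two cases.

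# Supplementary Material

## S.1 Proof of Lemma 1

Fix $h$ and omit it from the notation. A *kernel* is a family $\pi=(\pi_y)$ of elements of $L^\infty$, finitely many of them non-zero, whose sum is constant. Write $\delta_y$ for the kernel with unit mass at $y$. Put $\mu_\pi=\sum_y\pi_ym_y$. By Assumption 1, there is $\alpha_\pi\in\mathcal N$ with

$$
\langle\alpha_\pi,\xi\rangle=E_h\Big(\sum_y\pi_yD_\xi m_y\Big)\qquad(\xi\in\mathcal N).
$$

Both $\mu_\pi$ and $\alpha_\pi$ are linear in $\pi$. Let $\mathcal K$ be the vector space of kernels with $E_h\mu_\pi=0$. The laws in $\mathcal P$ with nuisance $h$ are its non-negative elements with sum one.

For $f\in L^\infty$, define

$$
\pi^f=(f/\Delta)(\delta_{y_1}-\delta_{y_0}),
$$

so that $\mu_{\pi^f}=f$. If $f$ is centred, then $\pi^f\in\mathcal K$ and $\langle\alpha_{\pi^f},\xi\rangle=\langle f,K\xi\rangle$. The adjoint therefore exists, with $K^*f=\alpha_{\pi^f}$.

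We next show that the quadratic form

$$
Q(\pi)=c_1\|\alpha_\pi\|^2+c_2\langle\mu_\pi,\alpha_\pi\rangle
$$

vanishes on all of $\mathcal K$. Let $\pi\in\mathcal K$ be non-zero. Mix the law of Assumption 2 with a small amount of the uniform law on $\{y:\pi_y\ne0\}$. Restore the moment restriction by adding $\pi^c$ for a small constant $c$. This gives a law $\pi'$ such that $\pi'_y$ is bounded away from zero whenever $\pi_y\neq0$.

For all small $\varepsilon$, the kernel $\pi'+\varepsilon\pi$ is then a positive multiple of a law in $\mathcal P$. Hence $Q(\pi'+\varepsilon\pi)=0$, and the coefficient of $\varepsilon^2$ gives $Q(\pi)=0$. Taking $\pi=\pi^f$ proves the identity in the lemma.

We claim that $\mu_\pi=0$ implies $\alpha_\pi=0$. If $c_1\ne0$, this follows from $Q(\pi)=0$. If $c_1=0$, then

$$
0=Q(\pi+\pi^f)-Q(\pi^f)=c_2\langle f,\alpha_\pi\rangle
$$

for every centred $f$, with the same conclusion.

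Now let $\pi$ be any kernel, and apply the claim to $\pi-\pi^{\mu_\pi}$. With $\rho_y=m_y/|\Delta|$, we obtain

$$
0=E_h\Big\{\sum_y\pi_y\big(D_\xi m_y-m_yD_\xi\Delta/\Delta\big)\Big\}
=E_h\Big(|\Delta|\sum_y\pi_yD_\xi\rho_y\Big).
$$

Take $\pi=f(\delta_y-\delta_{y_0})$ with $f$ arbitrary. This gives $D_\xi(\rho_y-\rho_{y_0})=0$ at every $h$. Since $\mathcal H$ is convex, $g(\cdot,y)=\rho_y-\rho_{y_0}$ does not depend on $h$.

Taking $\pi=\delta_{y_0}$ shows that $d_h=\rho_{y_0}$ satisfies $E_h(|\Delta_h|D_\xi d_h)=0$. Thus $m=|\Delta_h|(g+d_h)$ is weighted. ∎

## S.2 Proof of Lemma 2

For $a\in\mathcal N$, let $\tilde a=a-E_ha$ be its centred representative. Define a commutative product on $\mathcal N$ by letting $a\circ b$ be the class of $\tilde a\tilde b$. Then $\langle a\circ b,c\rangle=E_h(\tilde a\tilde b\tilde c)$ is symmetric in its three arguments. It is the cubic tensor of information geometry (Amari and Nagaoka, 2000).

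For fixed $a,b,c$, the relation $D_\xi E_ha=\langle a,\xi\rangle$ and direct multiplication give

$$
D_\xi\langle a,b\rangle=\langle a\circ b,\xi\rangle, \tag{S1}
$$

$$
D_\xi(a\circ b)=-\langle\xi,a\rangle b-\langle\xi,b\rangle a, \tag{S2}
$$

$$
a\circ(b\circ c)=\tilde a\tilde b\tilde c-\langle b,c\rangle a . \tag{S3}
$$

The last two identities hold in $\mathcal N$.

*The second derivative.* Write $U=U_h$ and $H=D^2F$. Differentiate $\langle U\xi,U\zeta\rangle=\langle\xi,\zeta\rangle$ in the direction $\chi$. By (S1),

$$
\langle H(\chi,\xi),U\zeta\rangle+\langle H(\chi,\zeta),U\xi\rangle
=\langle\xi\circ\zeta-U\xi\circ U\zeta,\chi\rangle .
$$

We solve for $H$ as in the derivation of the Levi-Civita connection. Add the two versions of this identity in which the direction of differentiation is $\xi$ or $\zeta$, and subtract the displayed one. Since $H$ is symmetric,

$$
2\langle H(\xi,\zeta),U\chi\rangle
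=\langle\xi\circ\zeta+U\xi\circ U\zeta,\chi\rangle-\langle\xi\circ U\zeta+U\xi\circ\zeta,U\chi\rangle .
$$

The operator $U$ is surjective and preserves inner products. Hence

$$
2H(\xi,\zeta)=U(\xi\circ\zeta+U\xi\circ U\zeta)-\xi\circ U\zeta-U\xi\circ\zeta .
$$

Put $A=(I+U)/2$, $B=(I-U)/2$ and $G=H/2$. Then $A+B=I$, $A-B=U$ and $AB=BA=(I-U^2)/4$. The last display becomes

$$
(D_\xi A)\zeta=-(D_\xi B)\zeta=G(\xi,\zeta)=A(B\xi\circ B\zeta)-B(A\xi\circ A\zeta). \tag{S4}
$$

*The third derivative.* Set

$$
v=A\xi\circ A\zeta+B\xi\circ B\zeta,\qquad L(\chi,a)=A(B\chi\circ a)+B(A\chi\circ a).
$$

We differentiate the right side of (S4) in the direction $\chi$. The outer operators, the inner operators and the product contribute, in that order,

$$
\begin{aligned}
D_\chi G(\xi,\zeta)={}&G(\chi,v)\\
&-L\{\zeta,G(\chi,\xi)\}-L\{\xi,G(\chi,\zeta)\}\\
&+AB\{\langle\chi,U\xi\rangle\zeta+\langle\chi,U\zeta\rangle\xi\}.
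\end{aligned}
$$

The last line uses (S2). By (S4), $Av=A\xi\circ A\zeta+G(\xi,\zeta)$ and $Bv=B\xi\circ B\zeta-G(\xi,\zeta)$. Applying (S4) again gives

$$
G(\chi,v)=A\{B\chi\circ(B\xi\circ B\zeta)\}-B\{A\chi\circ(A\xi\circ A\zeta)\}-L\{\chi,G(\xi,\zeta)\}.
$$

The three terms containing $L$ have a sum that is symmetric in $(\chi,\xi,\zeta)$. Define

$$
\kappa_\pm(\xi,\zeta)=\tfrac12\{\langle\xi,U\zeta\rangle\pm\langle U\xi,\zeta\rangle\},
$$

so that $\kappa_+$ is symmetric and $\kappa_-$ is antisymmetric. By (S3), the two triple products equal a symmetric expression plus

$$
\{\langle A\xi,A\zeta\rangle-\langle B\xi,B\zeta\rangle\}AB\chi=\kappa_+(\xi,\zeta)AB\chi .
$$

Now substitute $\langle\chi,U\xi\rangle=\kappa_+(\chi,\xi)+\kappa_-(\chi,\xi)$, and likewise for $\zeta$. The three terms containing $\kappa_+$ also have a symmetric sum. We are left with

$$
D_\chi G(\xi,\zeta)=(\text{symmetric in }\chi,\xi,\zeta)+AB\{\kappa_-(\chi,\xi)\zeta+\kappa_-(\chi,\zeta)\xi\}.
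$$

The left side is $D^3F(\chi,\xi,\zeta)/2$, which is symmetric. The last term is therefore a symmetric trilinear map. It vanishes when $\chi=\xi=\zeta$, so by polarization it vanishes identically. Taking $\zeta=\xi$ gives $\kappa_-(\chi,\xi)AB\xi=0$. On the other hand,

$$
\kappa_-(\chi,\xi)=\tfrac12\langle U\chi,(U^2-I)\xi\rangle=-2\langle U\chi,AB\xi\rangle .
$$

The choice $\chi=U^{-1}AB\xi$ gives $\|AB\xi\|^2AB\xi=0$. Hence $AB=0$, that is, $U^2=I$. ∎

## S.3 Proof of Lemma 3

By Lemma 2, $U$ is self-adjoint. Thus $A$ and $B$ are complementary orthogonal projections at every $h$. The space $\mathcal T$ is closed, and consists of the functions that are centred and annihilated by $A$ at $h_*$.

Fix $h\in\mathcal H$ and put $\xi=h-h_*$. A subscript $s\in[0,1]$ will denote evaluation at $h_*+s\xi$. Let $a_s$ and $b_s$ be the representatives of $A_s\xi$ and $B_s\xi$ that are centred under $p_s$. Define

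$$
u_s=\exp\int_0^sa_{s'}\,ds',\qquad v_s=\exp\int_0^sb_{s'}\,ds' .
$$

Since $d\log p_s/ds=a_s+b_s$, we have

$$
p_s=p_0u_sv_s . \tag{S5}
$$

Factorizations of this type are familiar from the convex duality of maximum likelihood (Csiszár et al., 1990; Owen, 2001). Our task is to show that $v_s$ stays in a fixed linear space and satisfies the dual constraints.

Take $t\in\mathcal T$, and put $f_s=t/v_s$ and $z_s=A_sf_s\in\mathcal N$. Then $df_s/ds=-b_sf_s$. The class of $b_sf_s$ is $b_s\circ f_s+(E_sf_s)b_s$, and $A_sb_s=0$. By (S4),

$$
\begin{aligned}
\frac{dz_s}{ds}&=A_s(b_s\circ B_sf_s)-B_s(a_s\circ z_s)-A_s(b_s\circ f_s)\\
&=-A_s(b_s\circ z_s)-B_s(a_s\circ z_s).
\end{aligned}
$$

This is a linear differential equation in the Banach space $\mathcal N$ with bounded coefficients, and $z_0=0$. Grönwall's inequality gives $z_s=0$ for all $s$. Consequently

$$
\frac d{ds}E_sf_s=\langle\xi,f_s\rangle-\langle b_s,f_s\rangle=\langle A_s\xi,f_s\rangle=\langle\xi,z_s\rangle=0 .
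$$

Since $E_0f_0=0$, we obtain

$$
E_s(t/v_s)=0\qquad(t\in\mathcal T). \tag{S6}
$$

Replacing $F$ by $-F$ exchanges $A$ with $B$, and $u_s$ with $v_s$. The same argument therefore gives $E_s(f/u_s)=0$ whenever $E_0f=0$ and $B_0f=0$. By (S5), this says that $E_0(fv_s)=0$.

Take $f$ to be the centred representative of $A_0v_s$. Then $\|A_0v_s\|^2=0$ at $h_*$, so $A_0v_s=0$. It follows that

$$
t_h=\frac{v_1}{E_0v_1}-1
$$

belongs to $\mathcal T$. The function $1+t_h$ is bounded away from zero, and (S6) shows that $t_h$ is the multiplier at $h$. Finally, in $\mathcal N$,

$$
F(h)-F(h_*)=\int_0^1(\xi-2b_s)\,ds=h-h_*-2\log(1+t_h).\qquad∎
$$

## S.4 Proof of Theorem 2

Suppose that $E_P(m\alpha_P)=0$ throughout $\mathcal P$. By Lemma 1 with $c_1=0$, the score is weighted with weight $|\Delta_h|$, and

$$
\langle K\xi,\zeta\rangle+\langle\xi,K\zeta\rangle=0 .
$$

Let $H=D^2\log|\Delta_h|$. Differentiating in the direction $\chi$ gives

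$$
\langle H(\chi,\xi),\zeta\rangle+\langle H(\chi,\zeta),\xi\rangle=-\langle K\xi\circ\zeta+\xi\circ K\zeta,\chi\rangle .
$$

The combination of three such identities used in section S.2 yields

$$
\langle H(\xi,\zeta),\chi\rangle=-\langle\xi\circ\zeta,K\chi\rangle=\langle K(\xi\circ\zeta),\chi\rangle .
$$

Thus $(D_\xi K)\zeta=K(\xi\circ\zeta)$.

Let $u\in L^\infty$ satisfy $\int u\,d\nu=0$. Then $u/p_h$ is centred under $p_h$, and $D_\xi(u/p_h)=-\xi\circ(u/p_h)$ in $\mathcal N$. Hence $K_h(u/p_h)$ has zero derivative and does not depend on $h$.

Fix $h_*$. For any $u\in L^\infty$, let $Ju$ be the representative of $K_{h_*}(u/p_{h_*})$ that is centred at $h_*$. The operator $J$ is bounded, and skew-symmetry of $K_{h_*}$ gives $\int uJu\,d\nu=0$. Since $D_\xi p_h=p_h\tilde\xi$ integrates to zero, the previous paragraph shows that

$$
D_\xi\log|\Delta_h|=K_h\xi=J(D_\xi p_h)\quad\text{in }\mathcal N .
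$$

Integrating, and using $Jp_{h_*}=0$, gives $|\Delta_h|=C(h)|\Delta_{h_*}|\exp(Jp_h)$. We absorb $|\Delta_{h_*}|$ into $g$ and $d_h$.

Conversely, for a weight of this form, (6) with $\xi=\mu_P$ gives

$$
E_P(m\alpha_P)=\int p_h\mu_P\,J(p_h\mu_P)\,d\nu=0 .\qquad∎
$$

## S.5 Proof of Theorem 3

Put $a_P=E_P(\dot m\mid X)$. The duality reads

$$
E\left\{a_P^\top E_P(uu^\top\mid X)\,a_P+2a_P^\top E_P(um\mid X)\right\}=0 . \tag{S7}
$$

Let $\mathcal S$ be the countable set of signed measures with finite support in $\mathbb Q^k$, rational masses, total mass zero and mean zero. For $\sigma\in\mathcal S$, write

$$
\sigma f(x)=\int f(x,u)\,\sigma(du),\qquad V_\sigma=\int uu^\top\sigma(du).
$$

A continuous function of $u$ that is annihilated by $\mathcal S$ is affine. To see this, apply the measures $\delta_v-\sum_iv_i\delta_{e_i}-(1-\sum_iv_i)\delta_0$, where $v\in\mathbb Q^k$ and the $e_i$ are the coordinate vectors.

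*The cubic term.* Fix $\sigma\in\mathcal S$, and let $\phi$ be a bounded function of $X$ with $E(\phi\,\sigma m)=0$. By Assumption 4, there is a law $P$ such that $P(du\mid x)+\varepsilon\phi(x)\sigma(du)$ belongs to $\mathcal P'$ for all small $\varepsilon$. The coefficient of $\varepsilon^3$ in (S7) gives

$$
E(\phi^3q_\sigma)=0,\qquad q_\sigma=(\sigma\dot m)^\top V_\sigma(\sigma\dot m).
$$

Let $S$ be any measurable set of covariate values. By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex. There is therefore a subset of $S$ that carries one third of both $E(1_S\,\sigma m)$ and $E(1_Sq_\sigma)$.

Let $\phi$ equal $2$ on this subset, $-1$ on the rest of $S$, and $0$ elsewhere. Then $E(\phi\,\sigma m)=0$ and $E(\phi^3q_\sigma)=2E(1_Sq_\sigma)$. Hence, outside one null set of $x$, we have $q_\sigma(x)=0$ for every $\sigma\in\mathcal S$. Since $q_\sigma$ is a polynomial in $\sigma$, this extends to the real span of $\mathcal S$.

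*The gradient is affine.* Fix such an $x$. Let $L\subset\mathbb R^k$ be the range of $\sigma\mapsto\sigma\dot m(x)$ on this span, and let $j=\dim L$. If $\sigma'\dot m(x)=0$, comparing $q_{\sigma+\sigma'}$ with $q_\sigma$ shows that the quadratic form $V_{\sigma'}$ vanishes on $L$. The restriction of $V_\sigma$ to $L$ is thus a linear function of $\sigma\dot m(x)$.

The map $\sigma\mapsto V_\sigma$ is onto the symmetric matrices, since it sends $\delta_v+\delta_{-v}-2\delta_0$ to $2vv^\top$. Therefore $j(j+1)/2\le j$, so $j\le1$.

If $j=1$, the restriction of $V_\sigma$ is a non-zero multiple of the single coordinate of $\sigma\dot m(x)$. Then $q_\sigma(x)$ is a non-zero multiple of the cube of that coordinate, which is a contradiction. Hence $j=0$ and $\dot m(x,\cdot)$ is affine. In particular, $a_P(x)=a(x)$ for every $P\in\mathcal P'$, where $a(x)=\dot m(x,0)$.

*The linear term.* Equation (S7) now states that $E_P\psi=0$, where $\psi=(a^\top u)(2m+a^\top u)$. Perturb a suitable law by finite sums $\sum_i\phi_i\sigma_i$. The linear functional $E\sum_i\phi_i\,\sigma_i\psi$ vanishes whenever $E\sum_i\phi_i\,\sigma_im$ does. The first functional is therefore a multiple $\lambda$ of the second.

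It follows that $\sigma(\psi-\lambda m)=0$ almost everywhere for each $\sigma\in\mathcal S$, so $\psi-\lambda m$ is affine in $u$. Thus, for almost every $x$,

$$
\{2a(x)^\top u-\lambda\}\,m(x,u)
$$

is a polynomial in $u$ of degree at most two. If $a(x)\ne0$, this polynomial vanishes on the hyperplane $2a(x)^\top u=\lambda$, so it is divisible by $2a(x)^\top u-\lambda$. Then $m(x,\cdot)$ agrees with an affine function off the hyperplane, and everywhere by continuity.

The final assertion of the theorem follows because orthogonality implies the duality. ∎
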